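\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\let\epsilon\varepsilon
\def\X{\mathcal X}
\def\C{\mathcal C}
\def\Sc{\mathcal S}
\def\E{{\bf E}}
\def\one{{\bf 1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Optimality and limits of Bayesian predictors\\ with side information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider forecasting the probability of a noisy label from an input whose distribution is unknown. An arbitrary set $\C$ of regression functions is given, and the question is whether some prior makes the average squared error of the Bayesian predictor vanish, uniformly over $\C$ and over input distributions. The prior need not be concentrated on $\C$. We show that such a prior exists if and only if $\C$ is learnable with pure differential privacy. In particular, no prior works for a noisy threshold or for monotone regression. On a set of $N$ inputs, in contrast, whatever some predictor learns from $m$ examples a Bayesian predictor learns, at a coarser fixed accuracy, from $O(m+\log\log N)$ examples, and the term $\log\log N$ is necessary. If the inputs are chosen adaptively, the number of examples that the best prior needs for a binary class with label noise is, up to constant factors, the pure private sample complexity of the class.
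\end{abstract}

\section{Introduction}
To forecast a label from an input, a Bayesian puts a prior on the way labels depend on inputs, and conditions on the inputs without modelling them. Is anything lost by this, if the prior may be chosen at will? When there are no inputs, very little is. Ryabko \cite{R18,R19} proved that, for every set of process measures and every predictor, some prior on the set comes within $O(\log n)$ of that predictor in cumulative log loss, at every time $n$. He asked how far this extends to other losses and other learning problems.

We answer this question for regression with noisy binary labels. Here some very simple models cannot be learned with any prior. We characterize those that can, and find the order of the price of being Bayesian when the set of inputs is finite.

{\bf\noindent Setup.} Inputs are drawn independently from an unknown distribution $D$ on a set $\X$. The label of $x$ is 1 with probability $p(x)$, where $p$ is an unknown member of a given set $\C$ of functions with values in $[\eta,1-\eta]$. A Bayesian predictor starts from any prior on functions $\X\to[0,1]$ and forecasts by the posterior mean. The loss $\ell_n$ is the expected squared error of the forecasts, averaged over $n$ steps, for the worst $D$ and $p$.

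{\bf\noindent Motivation.} Bayesian regression is usually done in just this way, and guarantees that hold for all input distributions are the standard of learning theory. When a particular prior fails to provide them, one may hope to repair it, perhaps by enlarging the model. We would like to know when this hope is justified. The loss is taken to be bounded, so that a negative answer cannot be blamed on a few overconfident forecasts.

{\bf\noindent The main result.} Some prior achieves $\ell_n\to0$ if and only if $\C$ is learnable with pure differential privacy (Theorem~\ref{th:main}). When this is the case, a single prior even has sublinear log-loss regret on all individual sequences. Thus the weakest and the strongest natural requirements on a prior turn out to be equivalent.

Three finite-time results complete the picture. If $|\X|=N$, a Bayesian can match an arbitrary predictor on an arbitrary $\C$, up to a constant factor, a change of accuracy and $O(\log\log N)$ additional examples (Theorem~\ref{th:ub}). The last term cannot be reduced (Theorem~\ref{th:lb}). With adaptively chosen inputs the Bayesian pays the full price of privacy (Theorem~\ref{th:ad}). For example, noisy lines in a plane of $N$ points can be learned to a small constant error from $O(1)$ examples. The best prior needs $\Theta(\log\log N)$ examples if the inputs are i.i.d., and $\Theta(\log N)$ if they are adaptive.

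{\bf\noindent Related work.} Particular priors are known to be inconsistent in binary regression \cite{DF} and to overfit in noisy classification \cite{GL,ZOS}. Robins and Ritov \cite{RR} showed that methods ignoring a known sampling design can fail to estimate a mean uniformly consistently. Our results concern prediction in a well-specified model, and the competing predictor does not know the design either.

Pure private learnability was characterized by Beimel, Nissim and Stemmer \cite{BNS} through probabilistic representations, and studied further in \cite{FX,AMSY}. The closest work is that of Moran, Schefler and Shafer \cite{MSS}, who show it to be equivalent to the existence of a learner whose output stays close, for instance in KL divergence, to a fixed prior. Livni and Moran \cite{LM} show that learners of thresholds cannot stay close in this sense. For log loss, or for priors whose functions are bounded away from 0 and 1, the posterior does stay close to the prior, and necessity in Theorem~\ref{th:main} is a short change of measure. For general priors and a bounded loss it need not stay close at all. Theorem~\ref{th:ub} exploits this to beat the change-of-measure bound exponentially, and the work in Theorem~\ref{th:main} is to show that the set of learnable models is nevertheless the same. The use of Ramsey's theorem to make a learner homogeneous comes from \cite{ALMM,LM}.

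\section{Setup}
Let $\X$ be a set. A {\em model} is a function $f:\X\to[0,1]$; we write $f(1|x)=f(x)$ and $f(0|x)=1-f(x)$. Throughout, $\eta\in(0,1/2)$ and $\C$ is a non-empty set of models with values in $[\eta,1-\eta]$.

A {\em sample} $S$ is a finite multiset of pairs $(x,y)$, and $f(S):=\prod_{(x,y)\in S}f(y|x)$. A {\em prior} is a probability measure $W$ on $[0,1]^\X$, with the product sigma-field, such that $W(S):=\int f(S)\,dW>0$ for all $S$. Positivity only ensures that the forecasts are defined. The posterior $W_S$ has density $f(S)/W(S)$, and the {\em Bayesian predictor} is $\nu_S(x):=\int f(x)\,dW_S$. A general predictor $\rho$ is any map from sequences of pairs to models.

A {\em design} $D$ is a finitely supported distribution on $\X$. We write $D|A$ for $D$ conditioned on $A$, and $\|g\|_D^2:=\sum_xD(x)g(x)^2$. With $S_t$ denoting $t$ independent examples from $(D,p)$, let
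\[
\ell_n(\C,\rho):=\sup_{D,\ p\in\C}\ \frac1n\sum_{t=0}^{n-1}\E\|\rho_{S_t}-p\|_D^2 .
\]

Following \cite{BNS}, let $R(\alpha)$ be the least $R\in[0,\infty]$ for which some probability measure $Q$ on models satisfies
\begin{equation}\label{eq:R}
Q\{g:\|g-p\|_D^2\le\alpha\}\ge e^{-R}\quad\text{for all designs $D$ and all }p\in\C .
\end{equation}
Each of these constraints is closed, and the set of probability measures on $[0,1]^\X$ is weakly compact. Hence, to bound $R(\alpha)$ it suffices to satisfy any finite number of them, and in doing so we may assume that $\X$ is finite.

The set $\C$ is {\em purely privately learnable} if for every $\alpha>0$ there are $n$ and probability measures $Q_S$ on models, $|S|=n$, with two properties. First, $Q_S\le eQ_{S'}$ whenever $S$ and $S'$ differ in one pair. Second, $g\sim Q_{S_n}$ satisfies $\E\|g-p\|_D^2\le\alpha$ for all $D$ and $p\in\C$.

For $H\subset\{0,1\}^\X$ let $\C_H:=\{(1+h)/3:h\in H\}$, which is $H$ with labels flipped with probability $1/3$. The representation dimension $\operatorname{RepDim}(H)$ is the least logarithmic size of a random list of binary functions that, for every design and $h\in H$, contains with probability at least $3/4$ a function of error at most $1/4$. By \cite{BNS}, changing the constant $1/4$ changes it by a constant factor, and it gives the pure private sample complexity of $H$ up to constant factors. One passes from a list to $Q$ by picking a random member, and back by rounding $\lceil2e^R\rceil$ draws from $Q$. So, for $\C_H$ and fixed $\alpha\le1/144$,
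\begin{equation}\label{eq:rep}
1+R(\alpha)=\Theta(1+\operatorname{RepDim}(H)).
\end{equation}
By \cite{FX}, $\operatorname{RepDim}(H)=\Theta(\log N)$ both for thresholds on $N$ points and for lines in a plane of $N$ points over a prime field.

\section{Main result}
\begin{theorem}\label{th:main}
For every set $\X$ and every $\C\subset[\eta,1-\eta]^\X$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\liminf_n\inf_\nu\ell_n(\C,\nu)=0$, where the infimum is over all Bayesian predictors.
\item[(ii)] There is a prior $W$ with $\sup_{|S|=n}\sup_{p\in\C}\ln\frac{p(S)}{W(S)}=o(n)$.
\item[(iii)] $R(\alpha)<\infty$ for every $\alpha>0$.
\item[(iv)] $\C$ is purely privately learnable.
\end{enumerate}
The predictor in (ii) has $\ell_n(\C,\nu)\to0$.
\end{theorem}

Together with \eqref{eq:rep} this gives the following.
\begin{corollary}
Let $H$ be the class of thresholds on an infinite ordered set. There is $c>0$ such that $\ell_n(\C_H,\nu)\ge c$ for all large $n$ and all Bayesian predictors $\nu$. Consequently, in this model, and in any larger one such as monotone regression, no prior has a posterior that is consistent uniformly over designs and regression functions.
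\end{corollary}
Least squares is uniformly consistent in both models.

The difficult implication is (i)$\Rightarrow$(iii), and the idea is as follows. If a sample has prior probability at least $\xi$, the posterior is at most $W/\xi$, so an accurate posterior gives a bound of the form \eqref{eq:R}. But a prior can make some labels almost impossible, and observing them moves the posterior arbitrarily far. We therefore spend half of the design on decoy inputs that use up these surprises. The key step is to show that, for suitable decoys, no surprise is left on a set of inputs of non-negligible measure. The posterior given the decoys then serves as $Q$ on that set, and repeating the argument covers the whole design.

Put $\tau:=\eta^2/8$ and $I_f:=\{x:\tau\le f(x)\le1-\tau\}$. Call $x$ {\em open} for $S$ if $W_S(x\in I_f)\ge4\tau$. If $x$ is not open, then
\[
\nu_S(x)\big(1-\nu_{S+(x,1)}(x)\big)=\int f(x)(1-f(x))\,dW_S<2\tau=\eta^2/4,
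\]
and so
\begin{equation}\label{eq:alt}
\nu_S(x)<\eta/2\qquad\text{or}\qquad\nu_{S+(x,1)}(x)>1-\eta/2 .
\end{equation}
Such a forecast has squared error at least $\eta^2/4$ for every $p\in\C$.

In the lemmas below $\X$ is finite and $0<\epsilon\le\epsilon_0:=\eta^3/(2\cdot10^5)$. In Lemmas~\ref{l:open}, \ref{l:ramsey} and~\ref{l:fit} we also assume that $n\ge100$ and $\ell_n(\C,\nu)\le\epsilon$. A {\em random size} is uniform on $\{0,\dots,n-1\}$.

\begin{lemma}\label{l:open}
Fix inputs $a_1,\dots,a_{4n}$ and $p\in\C$. Form a sample $S$ of random size by drawing indices uniformly and labelling their inputs by $p$. Let $j$ be an independent uniform index. The probability that $j$ was not drawn and $a_j$ is not open for $S$ is at most $1/32$.
\end{lemma}
\begin{proof}
Let $e_k$ be the expected squared error after $k$ examples under this design. Given $|S|=k$, the first alternative in \eqref{eq:alt} has probability at most $4e_k/\eta^2$. Let $b_k$ be the probability that $j$ was not drawn and the second alternative holds. In a sample of size $k+1$, any one of the draws can be the only draw of $j$, with label 1. Hence
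\[
e_{k+1}\ge\frac{\eta^2}4\,(k+1)\,\frac{\eta}{4n}\,b_k ,
\]
and $b_k\le1600e_{k+1}/\eta^3$ when $k+1\ge n/100$. Setting aside the smaller $k$ and $k=n-1$, and averaging, we get the bound $1/100+1/n+1604\epsilon/\eta^3\le1/32$.
\end{proof}

Let $\pi$ be a finitely supported distribution on pairs $(D,p)$ with $p\in\C$. A {\em $(\lambda,\kappa)$-screen} for $\pi$ consists of a design $D_0$, uniform on a list of at most $4n$ inputs, a set $\Sc$ of samples of size less than $n$ on this list, and a set $A_0\subset\X$, such that
\begin{enumerate}
\item[(a)] $\E_\pi D(A_0)\ge\lambda$;
\item[(b)] $W_S(x\in I_f)\ge\kappa$ for all $S\in\Sc$ and $x\in A_0$;
\item[(c)] for every $p$ occurring in $\pi$, a sample of random size from $(D_0,p)$ belongs to $\Sc$ with probability at least $7/8$.
\end{enumerate}
There are at most $K:=2^{9n}$ multisets of size less than $n$ on $8n$ symbols, so $|\Sc|\le K$.

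\begin{lemma}\label{l:ramsey}
There is $\lambda>0$, depending only on $n$ and $\eta$, such that every $\pi$ has a $(\lambda,\tau^{4n})$-screen.
\end{lemma}
\begin{proof}
Let $b:=\lceil n/\tau\rceil$ and $M:=(4n+1)b$, and consider a sequence of inputs $z_1,\dots,z_M$. A {\em configuration} $(S,B)$ consists of a sample $S$ of fewer than $n$ labelled positions and a set $B$ of at most $n$ positions. Its {\em value} is $W_S(z_i\in I_f\text{ for all }i\in B)$, where positions in $S$ stand for their inputs. Two configurations are {\em similar} if an increasing bijection between the positions they use takes one to the other. The sequence is {\em homogeneous} if the values of similar configurations differ by at most $\tau^n$.

Colour each set of at most $2n$ positions by the rounded values of the configurations on it. By Ramsey's theorem there is $M^*=M^*(n,\eta)$ such that every sequence of length $M^*$ has a homogeneous subsequence of length $M$. So $M$ independent draws from $\E_\pi D$ are homogeneous with probability at least $\lambda:=1/\binom{M^*}M$.

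Split the positions into $4n+1$ consecutive blocks of length $b$. Call the first position of the middle block the {\em centre}, and the first positions of the other blocks the {\em grid}. By averaging, we can fix all inputs except the central one so that the set $A_0$ of central inputs making the sequence homogeneous satisfies (a). Let $D_0$ be uniform on the grid. Let $\Sc$ consist of the samples for which there is an undrawn open grid position on each side of the centre. Each side has at least $n$ undrawn grid positions, a quarter of the grid, so Lemma~\ref{l:open} gives (c).

To prove (b), put $x\in A_0$ at the centre and take $S\in\Sc$, with undrawn open grid positions $i$ on the left and $j$ on the right. The block of $i$ contains no position of $S$. By homogeneity, each of its inputs is in $I_f$ with $W_S$-probability at least $3\tau$. Let $Z$ be the number of its positions whose input is in $I_f$. For $1\le s\le n$, the average value of $(S,B)$ over the $s$-element subsets $B$ of the block is, by Jensen's inequality,
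\[
\E\binom Zs\Big/\binom bs\ \ge\ \E\Big(\frac{(Z-n)_+}b\Big)^s\ \ge\ (2\tau)^s\ \ge\ 2\tau^n .
\]
The same holds for the block of $j$. Therefore,
\begin{equation}\label{eq:ins}
\begin{array}{c}\text{every configuration similar to $(S,B)$, with $B$ inside}\\ \text{one of these two blocks, has value at least $\tau^n$.}\end{array}
\end{equation}

Write $S=U+V$, where $V$ is the part of $S$ between $i$ and $j$. Let $V'$ be a copy of $V$ moved, preserving order, into the block of $i$, and let $S':=U+V'$. A model $f$ for which $I_f$ contains the inputs of $V'$ has $f(V')\ge\tau^n$. So \eqref{eq:ins} gives
\[
W(S')\ge W(S+V')\ge\tau^{2n}W(S).
\]
Now let $B$ consist of the centre and the positions of $V$. These lie to the right of $V'$ and to the left of $j$. Thus $(S',B)$ is similar to $(S,B')$ for a subset $B'$ of the block of $j$, and \eqref{eq:ins} applies again. Since $f(S)\ge f(S')f(V)$,
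\[
\int f(S)\one\{x\in I_f\}\,dW\ \ge\ \tau^{2n}W(S')\ \ge\ \tau^{4n}W(S).\qedhere
\]
\end{proof}

The first part of the next lemma is an instance of dependent random choice \cite{FS}. For $\delta\in(0,1)$ put
\begin{equation}\label{eq:xi}
\xi:=\frac\delta8(\delta\tau)^n,\qquad r:=\lceil1/\epsilon\rceil .
\end{equation}

\begin{lemma}\label{l:ev}
Let $V$ be a prior and $D$ a design.
\begin{enumerate}
\item[(1)] Let $f\sim V$ and let $A$ be a random subset of $I_f$. When $D(A)\ge\delta$, let $T$ consist of $s\le n$ independent draws from $D|A$, with any labels. The probability that $D(A)\ge\delta$ and $V(T)<\xi$ is at most $\delta/8$.
\item[(2)] Suppose that $V(T)\ge\xi$ and the mean $\bar f$ of $V_T$ has $\|\bar f-p\|_D^2\le16\epsilon$. Then the average $g$ of $r$ independent draws from $V$ has $\|g-p\|_D^2\le34\epsilon$ with probability at least $\xi^r/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
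(1) The probability that $D(A)\ge\delta$ and the inputs are $x_1,\dots,x_s$ is at most $\delta^{-s}\prod_iD(x_i)\cdot V(x_1,\dots,x_s\in I_f)$. If some labelling $T$ of them has $V(T)<\xi$, the last factor is less than $\tau^{-s}\xi$. Sum over such inputs.

(2) If the draws came from $V_T$, the expected squared error would be at most $16\epsilon+1/r\le17\epsilon$, and the event would have probability at least $1/2$. It remains to note that $V\ge\xi V_T$.
\end{proof}

Say that a pair $(A,g)$ {\em $\delta$-fits} $(D,p)$ if $D(A)\ge\delta$ and $\|g-p\|^2_{D|A}\le34\epsilon$.

\begin{lemma}\label{l:fit}
Suppose $\pi$ has a $(\lambda,\kappa)$-screen, and let $\delta:=\lambda\kappa^K/2$. Then some pair $(A,g)$ $\delta$-fits $(D,p)$ with $\pi$-probability at least $\beta:=\delta\xi^r/(4K)$.
\end{lemma}
\begin{proof}
Draw, all independently, $(D,p)\sim\pi$ and $f_S\sim W_S$ for each $S\in\Sc$. Let $A:=A_0\cap\bigcap_{S\in\Sc}I_{f_S}$. By (a) and (b), $\E D(A)\ge2\delta$, so the event $E:=\{D(A)\ge\delta\}$ has probability at least $\delta$.

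On $E$, draw a sample of random size from the design $\frac12D_0+\frac12D|A$, labelled by $p$. Write it as $S+T$ according to the component of each draw. The sample $S$ and the size of $T$ can be generated in advance, independently of the models $f_S$. Three things can go wrong.

First, $|S|$ takes each value $k$ with probability at most $\frac1n\sum_t\binom tk2^{-t}=2/n$. So, by (c), $S\notin\Sc$ with probability at most $1/4$ given $E$. Second, $\|\nu_{S+T}-p\|^2_{D|A}$ has expectation at most $2\epsilon$ given $E$, and exceeds $16\epsilon$ with probability at most $1/8$. Third, Lemma~\ref{l:ev}(1), applied given $(D,p)$, $S$ and $|T|$, shows that the event $E\cap\{S\in\Sc,\ W_S(T)<\xi\}$ has probability at most $\delta/8$.

Hence, with probability at least $5\delta/8-\delta/8=\delta/2$, the triple $(D,p,A)$ is such that $D(A)\ge\delta$ and there exist $S\in\Sc$ and $T$ with $W_S(T)\ge\xi$ and $\|\nu_{S+T}-p\|_{D|A}^2\le16\epsilon$. Now pick $S'\in\Sc$ uniformly and let $g$ be the average of $r$ new draws from $W_{S'}$. By Lemma~\ref{l:ev}(2), $(A,g)$ $\delta$-fits $(D,p)$ with probability at least $\beta$. The pair $(A,g)$ is independent of $(D,p)$, so some fixed value of it does as well.
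\end{proof}

\begin{lemma}\label{l:list}
If a random pair $(A,g)$ $\delta$-fits each $(D,p)$, $p\in\C$, with probability at least $\beta$, then $R(35\epsilon)\le\lceil\delta^{-1}\ln(1/\epsilon)\rceil\ln(1/\beta)$.
\end{lemma}
\begin{proof}
Take $k:=\lceil\delta^{-1}\ln(1/\epsilon)\rceil$ independent copies $(A_i,g_i)$. Let $g(x):=g_i(x)$ for the first $i$ with $x\in A_i$, and $g(x):=1/2$ if there is none. With probability at least $\beta^k$, each pair $\delta$-fits $p$ under $D$ conditioned on the complement of the preceding sets, as long as this complement has positive mass. Then the uncovered mass is at most $(1-\delta)^k\le\epsilon$, and $\|g-p\|_D^2\le35\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i)$\Rightarrow$(iii). Given $\epsilon\le\epsilon_0$, take $n\ge100$ and $\nu$ with $\ell_n(\C,\nu)\le\epsilon$, and restrict everything to a finite subset of $\X$. Lemmas~\ref{l:ramsey} and~\ref{l:fit} give, for every $\pi$, a pair that $\delta$-fits with probability at least $\beta$, where $\delta$ and $\beta$ depend only on $n,\eta,\epsilon$. By the minimax theorem, for any finite family of pairs $(D,p)$ some random $(A,g)$ $\delta$-fits each member with probability at least $\beta$. Fitting is a closed condition on the compact set of pairs $(A,g)$, so one random pair serves all $(D,p)$. Lemma~\ref{l:list} now bounds $R(35\epsilon)$ independently of the finite subset.

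(iii)$\Rightarrow$(ii). Let $u\le1/4$, let $Q$ attain $R(u^4)$, and let $W_u$ be the law of $\tilde g:=u+(1-2u)g$ for $g\sim Q$. Given $S$ of size $n$ and $p\in\C$, apply \eqref{eq:R} to the empirical distribution of the inputs of $S$. With probability at least $e^{-R(u^4)}$, the sum of $|g-p|$ over these inputs is at most $nu^2$. We have $|\ln\tilde g(y|x)-\ln\tilde p(y|x)|\le|g(x)-p(x)|/u$ and $\tilde p(y|x)\ge e^{-3u}p(y|x)$. Therefore
\begin{equation}\label{eq:reg}
\ln\frac{p(S)}{W_u(S)}\le R(u^4)+4un .
\end{equation}
The prior $\sum_{j\ge1}2^{-j}W_{2^{-j-1}}$ satisfies (ii).

(ii)$\Rightarrow$(i). By the chain rule, $\E\ln(p(S_n)/W(S_n))$ is the sum of the expected KL divergences of the $n$ forecasts. By Pinsker's inequality it is at least twice the sum of their expected squared errors.

(iii)$\Leftrightarrow$(iv). This is the argument of \cite{BNS}. For a private learner and a fixed sample $S^*$ we have $Q_{S^*}\ge e^{-n}Q_S$ for all $S$, whence $R(2\alpha)\le n+\ln2$. Conversely, a list of $\lceil e^{R(\alpha)}/\alpha\rceil$ draws from $Q$ contains a model of squared error at most $\alpha$ with probability at least $1-\alpha$. Select from the list with probabilities proportional to $\exp(-\frac12\sum_{(x,y)\in S}(g(x)-y)^2)$, which is private \cite{MT}. By Hoeffding's inequality the expected squared error is at most $3\alpha$ for large $n$, uniformly in $D$ and $p$.
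\end{proof}

\section{Finite-time optimality}
On a finite set of inputs the obstacle found above is remarkably small.

\begin{theorem}\label{th:ub}
For all $\eta,\epsilon>0$ there are $\gamma>0$ and $c$ with the following property. Let $|\X|=N\ge3$, let $\C\subset[\eta,1-\eta]^\X$, and let $\rho$ be any predictor with $\ell_m(\C,\rho)\le\gamma$. Then for every $n\ge c(m+\ln\ln N)$ there is a Bayesian predictor $\nu$ with $\ell_n(\C,\nu)\le\epsilon$.
\end{theorem}

The prior gives up on a small part of $\X$, where it declares one of the labels nearly impossible. The posterior has to account for each occurrence of that label, and in this way it reads a part of the sample. The model on the rest of $\X$ is fitted to what was read. The part that is read must be random, or the design could avoid it. Randomness in the prior would not help, since the posterior would select the least informative outcome. It is therefore taken from the label noise, and order $\ln\ln N$ bits suffice, for the same reason as in Newman's theorem \cite{N}.

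\begin{proof}
We take $\epsilon<1/4$ and prove the bound $O(\epsilon)$, with an absolute implied constant. The steps $t<\epsilon n$ contribute $O(\epsilon)$, so consider $\epsilon n\le t<n$. Let $k_x$ be the number of occurrences of $x$ in $S_t$, and $k_{x,y}$ the number of those with label $y$.

{\em Nets.} For every design, $\C$ has a $\sqrt{8\gamma}$-net of size at most $2^m$. Indeed, the average of the first $m$ forecast functions of $\rho$ is within $\sqrt{2\gamma}$ of $p$ with probability at least $1/2$. Take a family of models at pairwise distances above $\sqrt{8\gamma}$. For some sequence of $m-1$ inputs, at least half of the family is approximated in this way under some labelling. Each of the $2^{m-1}$ labellings serves at most one member.

{\em Constants.} All of the following depend only on $\eta$ and $\epsilon$.
\begin{itemize}
\item Let $\epsilon':=\epsilon\eta^{1/\epsilon}$, and let $k_0\ge1/\epsilon$ be such that $(k+1)e^{-2k\epsilon}\le\epsilon\epsilon'$ for $k\ge k_0$.
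\item Take $L_1$ such that a binomial variable of mean at least $L_1$ is below $k_0$ with probability at most $\epsilon$.
\item Take $0<\zeta\le\epsilon^2$ with $\zeta\ln(1+L_1/\epsilon)\le1/2$. Let $L:=\lceil e^{1/\zeta}\rceil$ and define $\gamma$ by $\sqrt{8\gamma}=\zeta/20$.
\item Take $L_2\ge L_1$ such that a binomial variable of mean at least $\eta L_2$ is below $L$ with probability at most $\epsilon$. Let $L_3:=1+L_2/\epsilon$.
\item Let $J:=\lfloor\iota n\rfloor$, where $\iota>0$ is small enough in terms of the above. The constant $c$ is chosen last.
\end{itemize}
Put $\psi(0):=0$ and $\psi(k):=k(1-\zeta\ln k)_+$. Then $\psi(k)=0$ for $k\ge L$, and $\psi(k)\ge k/2$ for $k\le1+L_1/\epsilon$. Since $j\ln(k/j)\le k$ for $1\le j\le k$, given the inputs we have
\begin{equation}\label{eq:psi}
|\E\psi(k_{x,y})-p(y|x)\psi(k_x)|\le\zeta k_x .
\end{equation}

{\em The prior.} Let $\X=\{1,\dots,N\}$. For each $\sigma\in\{0,1\}^J$ we shall fix a table $F_\sigma:\X\to\{0,1,*\}$. A {\em script} goes through $\X$ in order, and at each $x$ either sets $f(x)$ or declares $x$ {\em free}.

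The first phase has $J$ rounds. Round $i$ begins with the choice of a bit $\sigma_i$. At each $x$ the script may set $f(x)=\sigma_i$ at cost $c_x=0$; or set $f(x)=1-\sigma_i$ and end the round, at cost $c_x=1$; or declare $x$ free, at cost $c_x=2$. Let $P$ be the initial segment covered by this phase, which may be all of $\X$.

In the second phase, points with $F_\sigma(x)=*$ are free. Points with $F_\sigma(x)=y\in\{0,1\}$ are called {\em read}. At a read point the script chooses $j_x\in\{0,\dots,L\}$. It sets $f(y|x)=\omega^{L-j_x}$ if $j_x<L$, and declares $x$ free otherwise. Here $\omega>0$ is a small parameter.

Let $\hat p\in\C$ minimize $\sum_{x\text{ read}}\psi(j_x)(q(x)-F_\sigma(x))^2$ over $q\in\C$ to within 1, by a fixed rule. At the free points the values $f(x)$ are independent: $f(x)=\hat p(x)$ with probability $1-\epsilon'$, and otherwise $f(x)$ is uniform on $[0,1]$. The weight of the script is proportional to $\omega$ raised to the power
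\[
(NL^2+nL+1)\sum_{x\in P}c_x3^{N-x}+\sum_{x\text{ read}}j_x^2/2 .
\]

{\em The posterior.} There are finitely many samples of size at most $n$, so it suffices to analyse the limit $\omega\to0$. The costs $c_x$ are then minimized first, lexicographically, among the scripts compatible with the sample. Call a sampled point {\em pure} if only one label was seen at it. The minimizer takes for $\sigma_i$ the label of the first pure point of round $i$, ends the round at the next pure point with the other label, and frees exactly those points of $P$ at which both labels were seen. If a round has no pure point, it never ends, and its bit plays no role below. At a read point with $F_\sigma(x)=y$, the exponent of $\omega$ in the weight times the likelihood is $j_x^2/2+k_{x,y}(L-j_x)$. Hence $j_x=\min(k_{x,y},L)$ and $\psi(j_x)=\psi(k_{x,y})$.

A point at which each label was seen $L$ times is free. At a free point the forecast is $w\hat p(x)+(1-w)\frac{k_{x,1}+1}{k_x+2}$, with $w$ the posterior weight of the value $\hat p(x)$. If $k_x<1/\epsilon$ then $1-w\le2\epsilon$. If $k_x\ge1/\epsilon$, the second estimate and the frequency $\phi:=k_{x,1}/k_x$ both have mean squared error $O(\epsilon)$. Moreover $w\le(k_x+1)e^{-2k_x(\hat p(x)-\phi)^2}/\epsilon'$, so $w(\hat p(x)-\phi)^2\le\epsilon$ if $k_x\ge k_0$. With $\X_a:=\{x:D(x)\le a/t\}$, we conclude that
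\begin{equation}\label{eq:risk}
\E\|\nu_{S_t}-p\|_D^2\le O(\epsilon)+\E D\{x\in\X_{L_2}:x\in P\text{ or $x$ is read}\}+\E\sum_{x\in\X_{L_1}}D(x)(\hat p(x)-p(x))^2 .
\end{equation}

The random functions on the right come from families with empirical $O(\epsilon)$-nets of size at most $2^{m+J}(t+1)$. By symmetrization, replacing $D$ by the empirical distribution costs $O(\epsilon+\sqrt{(m+J+\ln t)/t})=O(\epsilon)$. By Markov's inequality, a draw at a point of $\X_a$ has multiplicity above $1+a/\epsilon$ with probability at most $\epsilon$. So it is enough to show that, given the inputs, each of
\[
\Sigma_1:=\sum_{x\in P,\ k_x\le L_3}k_x,\qquad\Sigma_2:=\sum_{x\text{ read},\ k_x\le L_3}k_x,\qquad\Sigma_3:=\sum_{x\notin P}\psi(k_x)(\hat p(x)-p(x))^2
\]
has expectation $O(\epsilon t)$. Each of them is at most $t$.

A point with $1\le k_x\le L_3$ is pure with a prescribed label with probability at least $\eta^{L_3}$. So a round contains at most $2\eta^{-L_3}$ such points on average, and $\E\Sigma_1\le2L_3\eta^{-L_3}J\le\epsilon t$.

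{\em The tables.} Let $\Delta_{q,y}(x):=(q(x)-y)^2-(p(x)-y)^2$. Call a table $F$ {\em balanced} for a sequence of $t$ inputs if $\sum_{x:\,k_x\le L_3}k_x\one\{F(x)\ne*\}\le3\epsilon t$ and, for all $p,q\in\C$, all $y$ and all $a$,
\begin{equation}\label{eq:bal}
\Big|\sum_{x>a}(\one\{F(x)=y\}-\epsilon)\,p(y|x)\psi(k_x)\Delta_{q,y}(x)\Big|\le\zeta t .
\end{equation}
Draw the entries of $F$ independently, equal to 0 and to 1 with probability $\epsilon$ each. Moving $p$ and $q$ to the net for the empirical design changes the sum in \eqref{eq:bal} by at most $\zeta t/4$. The sum has at most $t$ non-zero terms, each bounded by $L$, and only $t+1$ values of $a$ matter. By Hoeffding's inequality, $F$ is unbalanced with probability at most $e^{-c_1t}$ once $c$ is large. Here $c_1>0$ does not depend on $\iota$, so we may require $J\le c_1\epsilon n/2$.

Draw the $2^J$ tables independently and let $v:=\lceil4c_1^{-1}\ln N\rceil$. The probability that at least $v$ of them are unbalanced for a given sequence is at most $(2^Je^{-c_1t})^v\le N^{-2t}$. There are $N^t$ sequences of length $t$, and $\sum_{t\ge1}N^{-t}<1$. So we can fix tables of which fewer than $v$ are unbalanced for each sequence of length between $\epsilon n$ and $n$.

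{\em The selected table is balanced.} Fix the inputs, and choose a constant $L_4$ with $2n(1-\eta)^{L_4}\le\epsilon J/2$. With probability at least $1-\epsilon$, at most $J/2$ pure points have $k_x>L_4$. Condition on a set of pure points with this property, and reveal their labels in order. The labels are independent, and at a point with $k_x\le L_4$ each has probability at most $1-\eta^{L_4}$. If all rounds are completed, at least $J/2$ bits of $\sigma$ are such labels. Hence the probability of selecting an unbalanced table is at most
\[
\epsilon+v(1-\eta^{L_4})^{J/2}\le2\epsilon .
\]
This is the only place where $n\ge c\ln\ln N$ is used. It follows that $\E\Sigma_2=O(\epsilon t)$.

Finally, apply Hoeffding's inequality and the net to the labels. For $\iota$ small, with probability at least $1-\epsilon$, simultaneously for all $\sigma,q,y,a$,
\[
\Big|\sum_{x>a}\one\{F_\sigma(x)=y\}\big(\psi(k_{x,y})-\E\psi(k_{x,y})\big)\Delta_{q,y}(x)\Big|\le\zeta t .
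\]
Suppose that this holds and the selected table is balanced. Use the definition of $\hat p$, then \eqref{eq:psi}, \eqref{eq:bal} and the identity $\sum_yp(y|x)\Delta_{q,y}(x)=(q(x)-p(x))^2$, to get
\[
1\ \ge\ \sum_y\sum_{x\notin P}\one\{F_\sigma(x)=y\}\psi(k_{x,y})\Delta_{\hat p,y}(x)\ \ge\ \epsilon\Sigma_3-5\zeta t .
\]
Since $\zeta\le\epsilon^2$ and $t\ge\epsilon^{-2}$ for large $c$, we obtain $\E\Sigma_3=O(\epsilon t)$.
\end{proof}

\section{Lower bounds}
First we show that the additive term in Theorem~\ref{th:ub} has the right order. For a prime $q$, let $\X=\mathbb F_q^2$, so that $N=q^2$, and let $H_q$ consist of the indicators of the non-vertical lines and the zero function. This class has VC dimension 2, so least squares reaches any fixed loss on $\C_{H_q}$ at a horizon that does not depend on $q$.

\begin{theorem}\label{th:lb}
There are absolute constants $\epsilon,c>0$ such that, if a Bayesian predictor has $\ell_n(\C_{H_q},\nu)\le\epsilon$, then $n\ge c\ln\ln N$.
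\end{theorem}
\begin{proof}
Let $\eta=1/3$ and $\epsilon=\epsilon_0$. The first forecast alone gives $\ell_n\ge1/(36n)$, so $n\ge100$. We may assume $q>8n$. In this class the labels of the decoys carry no information about the line, and a screen can be found without Ramsey's theorem.

Apply Lemma~\ref{l:open} to $p\equiv1/3$ and $4n$ independent uniform inputs. For each sample size, the index $j$ is undrawn with probability at least $3/4$. Given this, $S$ is drawn from a list of $4n-1$ uniform inputs, and $a_j$ is uniform and independent of both. So there is a list for which a uniform $x$ fails to be open for a sample of random size with probability at most $1/16$. At least half of the points $x$ are then open with probability at least $7/8$. Group these points according to the set of samples for which they are open. Some group $A_0$, with its set of samples $\Sc$, has density at least $2^{-K-1}$.

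Let $U$ and $U_\Lambda$ be the uniform distributions on $\X$ and on a line $\Lambda$. Define $\pi$ by choosing $\Lambda$ uniformly among the non-vertical lines that miss the list (at least half of them do), and setting $D=(U+U_\Lambda)/2$ and $p=(1+\one_\Lambda)/3$. We have built a $(2^{-K-2},4\tau)$-screen for $\pi$. Lemma~\ref{l:fit} gives a pair $(A,g)$ that $\delta$-fits with probability at least $\beta$, where $\ln(1/\delta)$ and $\ln(1/\beta)$ are $2^{O(n)}$.

Split $A$ into $A_+$, where $g\ge1/2$, and its complement $A_-$. For a uniform non-vertical line and any set $B$, the variable $U_\Lambda(B)$ has mean $U(B)$ and, by pairwise independence, variance at most $1/q$. So, outside $\pi$-probability $400/(\delta^2q)$, the measures $U_\Lambda$ and $U$ differ by at most $\delta/10$ on both $A_+$ and $A_-$. If in addition $D(A)\ge\delta$ and $q\ge10/\delta$, then
\[
D(A)\|g-p\|^2_{D|A}\ge\frac{U_\Lambda(A_-)+U(A_+\setminus\Lambda)}{72}\ge\frac{D(A)-3\delta/10}{72}>34\epsilon D(A),
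\]
so the pair does not fit. Therefore $q\le400/(\delta^2\beta)$, that is, $\ln q\le2^{O(n)}$.
\end{proof}

Now let each input be chosen by a possibly randomized strategy that knows $p$ and sees the past. Let $\ell_n^{\rm ad}(\C,\nu)$ be the average expected squared error for the worst strategy and $p\in\C$. The decoys can now be chosen on the fly, and Theorem~\ref{th:main} becomes quantitatively tight.

\begin{theorem}\label{th:ad}
Let $\epsilon\le\epsilon_0$. If a Bayesian predictor has $\ell_n^{\rm ad}(\C,\nu)\le\epsilon$, then $R(35\epsilon)\le cn$, where $c$ depends only on $\eta$ and $\epsilon$. Conversely, for every $u\in(0,1/4]$ some prior has $\ell_n^{\rm ad}(\C,\nu)\le R(u^4)/n+4u$ for all $n$. In particular, for every binary class $H$, the least $n$ at which some prior has $\ell_n^{\rm ad}(\C_H,\nu)\le\epsilon$ is $\Theta(1+\operatorname{RepDim}(H))$, with constants depending only on $\epsilon$.
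\end{theorem}
\begin{proof}
The converse follows from \eqref{eq:reg} and Pinsker's inequality, and the last claim from the first two and \eqref{eq:rep}. For the first claim, let $\X$ be finite. If $n<8$, the first forecast shows that $R(8\epsilon)=0$, so let $n\ge8$.

Given $(D,p)$, use the following strategy. While some input is not open for the current sample, present the first such input twice, and do this at most $\lceil n/4\rceil$ times. By \eqref{eq:alt}, each such pair of steps has conditional expected loss at least $\eta^3/4$. So, with probability at least $1-16\epsilon/\eta^3\ge1/2$, we reach a sample $S$ for which all inputs are open, and at least $n/4$ steps remain. The set $\Sc$ of such stopping samples has at most $2^n$ members and does not depend on $(D,p)$.

Put $\delta:=2\tau$. For $f\sim W_S$ we have $\E D(I_f)\ge2\delta$, so $D(I_f)\ge\delta$ with probability at least $\delta$. Draw $f$ conditioned on this event, and draw the remaining inputs from $D|I_f$. For some $S\in\Sc$ the conditional expected loss of this stage is at most $2\epsilon n$. At a uniformly chosen step of the stage, with $T$ the examples since $S$, we then have $\|\nu_{S+T}-p\|^2_{D|I_f}\le16\epsilon$ with probability at least $1/2$. By Lemma~\ref{l:ev}(1), $W_S(T)\ge\xi$ with probability at least $7/8$.

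Now choose $S\in\Sc$ uniformly, draw $f\sim W_S$, and let $g$ be the average of $r$ further draws from $W_S$. By Lemma~\ref{l:ev}(2), the pair $(I_f,g)$ $\delta$-fits every $(D,p)$ with probability at least $2^{-n}\cdot\frac{3\delta}8\cdot\frac{\xi^r}2=e^{-O(n)}$. Lemma~\ref{l:list} completes the proof.
\end{proof}

\section{Conclusion and future work}
Without side information, some prior is always nearly as good as any predictor. With side information and noise, the models that some prior learns uniformly are exactly the purely privately learnable ones, and on $N$ inputs the worst-case additive price is of order $\log\log N$.

{\bf\noindent Rates.} The bound on $R(\alpha)$ in Theorem~\ref{th:main} comes from Ramsey's theorem, and we do not know whether an elementary bound holds in general. For thresholds on $N$ points, the number of i.i.d.\ examples that the best prior needs tends to infinity and is $O(\log\log N)$; its exact order is open. In Theorem~\ref{th:ub} the accuracy $\gamma$ required of the competitor is much finer than $\epsilon$, and the prior depends on the horizon. It would be interesting to remove either restriction.

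{\bf\noindent Further generalizations.} Some assumption of noise is needed. With deterministic labels, any prior of full support on a countable class of finite VC dimension is uniformly consistent, because its posterior is carried by functions that fit the sample. Models such as logistic regression with unbounded weights, in which only some inputs are noisy, lie between the two cases, and a characterization that covers them remains to be found.

\begin{thebibliography}{99}
\bibitem{ALMM} N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. STOC, 2019.
\bibitem{AMSY} N. Alon, S. Moran, H. Schefler, A. Yehudayoff. A unified characterization of private learnability via graph theory. COLT, 2024.
\bibitem{BNS} A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of pure private learners. JMLR 20, 2019.
\bibitem{DF} P. Diaconis, D. Freedman. Nonparametric binary regression: a Bayesian approach. Ann. Statist. 21, 1993.
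\bibitem{FX} V. Feldman, D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. SIAM J. Comput. 44, 2015.
\bibitem{FS} J. Fox, B. Sudakov. Dependent random choice. Random Structures and Algorithms 38, 2011.
\bibitem{GL} P. Gr\"unwald, J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. Machine Learning 66, 2007.
\bibitem{LM} R. Livni, S. Moran. A limitation of the PAC-Bayes framework. NeurIPS, 2020.
\bibitem{MT} F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
\bibitem{MSS} S. Moran, H. Schefler, J. Shafer. The Bayesian stability zoo. NeurIPS, 2023.
\bibitem{N} I. Newman. Private vs.\ common random bits in communication complexity. Inform. Process. Lett. 39, 1991.
\bibitem{RR} J. Robins, Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Statistics in Medicine 16, 1997.
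\bibitem{R18} D. Ryabko. Finite-time optimality of Bayesian predictors. arXiv:1812.08292, 2018.
\bibitem{R19} D. Ryabko. On asymptotic and finite-time optimality of Bayesian predictors. JMLR 20(149), 2019.
\bibitem{ZOS} X. Zhu, M. Ohannessian, N. Srebro. Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644, 2026.
\end{thebibliography}
\end{document}
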